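# THE TOPOLOGY OF PROPER EFFICIENCY WITH A FIXED TRADE-OFF BOUND

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For p continuous concave criteria on a compact convex set, Geoffrion's weighted-sum characterization implies that the properly efficient points form a connected set. We determine how much of this regularity survives when the trade-off bound M ≥ p−1 in his definition is held fixed.

For p ≥ 3, every nonempty compact subset of $R^{p-2}$ is homeomorphic to the set of points with bound M in some such problem. Holes of dimension k disappear when M is relaxed to an M′ ≥ M with M′+1 ≥ (p−1−k)(M+1). This threshold is exact for every k, even for linear programs. The case k = 0 shows that, in the worst case, no continuous family of quasiconcave scalarizations with a connected parameter space preserves the bound better than weighted sums do.

We also give one three-criterion problem in which the set has uncountably many components for every M ≥ 2. For linear programs with p part of the input, deciding whether two vertices can be joined without exceeding the bound is PSPACE-complete.

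## I. INTRODUCTION

Consider the maximization of $f=(f_1,\dots,f_p)$, $p\ge2$, over a set $X\subseteq R^n$. We call the problem *concave* if X is nonempty, compact and convex and the $f_i$ are continuous and concave. We call it *linear* if, in addition, X is a polytope and the $f_i$ are linear.

Geoffrion [3] proved that the properly efficient points of a concave problem are the maximizers of weighted sums with positive weights. His definition asks only that some bound on the trade-offs exist. A decision maker, however, will have a particular bound in mind, and presetting the bound also improves the convergence of approximate solutions [11]. We ask how far the characterization can be sharpened so as to keep track of the bound. The exact obstruction turns out to be topological.

### FIXED TRADE-OFF BOUNDS

**Definition:** Let M > 0. A point $x^o\in X$ is *M-proper* if, whenever $x\in X$ and $f_i(x)>f_i(x^o)$, some index j satisfies

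$$f_i(x)-f_i(x^o)\le M\,\big(f_j(x^o)-f_j(x)\big).$$

We write $G_M$ for the set of M-proper points. These points are efficient. The sets $G_M$ increase with M, and their union is the properly efficient set.

### CHARACTERIZATION

Let $\Delta=\{\lambda\in R^p:\lambda\ge0,\ \sum\lambda_i=1\}$. Let $\Lambda(x)$ be the set of $\lambda\in\Delta$ for which x maximizes $\lambda\cdot f$ on X. It is compact and convex, possibly empty, and we call its elements the *weights* of x. The following lemma is Geoffrion's argument with the constants retained.

> **Lemma 1.** In a concave problem, $x^o\in G_M$ if and only if, for each i, some $\lambda\in\Lambda(x^o)$ has $\lambda_i\ge1/(M+1)$.

*Proof:* Put $d=f(x)-f(x^o)$. If $d_i>0$ and λ is such a weight, then

$$0<\lambda_id_i\le\sum_{j\ne i}\lambda_j(-d_j)\le(1-\lambda_i)\max_{j\ne i}(-d_j).$$

Hence $d_i\le M\max_{j\neq i}(-d_j)$.

Conversely, let $x^o\in G_M$ and fix i. The concave functions $d_i$ and $d_i+Md_j$ $(j\ne i)$ are nowhere on X all positive. By the theorem of Fan, Glicksberg and Hoffman [2], some convex combination of them is nonpositive on X. It has the form $d_i+M\sum_{j\ne i}\nu_jd_j$ with $\nu_j\ge0$ and $\sum\nu_j\le1$. Normalizing its coefficients gives the required weight. ∎

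In particular, $G_M$ is compact. For M < p−1 it can be empty, as when X is a Euclidean ball and f is the identity. We therefore assume M ≥ p−1 throughout.

Let $W_M$ be the set of points having a *single* weight with all components at least $1/(M+1)$. Put

$$M^*=(p-1)(M+1)-1.$$

> **Theorem 1.** In a concave problem with M ≥ p−1, the set $W_{M^*}$ is connected and $G_M\subseteq W_{M^*}\subseteq G_{M^*}$.

*Proof:* Connectedness is standard, and also follows from part A of Appendix A. The second inclusion follows from Lemma 1.

Put $t=1/(M^*+1)\le1/p$, and suppose $x\in G_M\setminus W_{M^*}$. By the minimax theorem, some $\nu\in\Delta$ has $\nu\cdot\lambda<t$ for all $\lambda\in\Lambda(x)$. Write ν as a convex combination of the barycenter of Δ and a point $\nu'\in\Delta$ with a zero component. The barycenter has inner product $1/p\ge t$ with every weight, so $\nu'\cdot\lambda<t$ on $\Lambda(x)$. Some $\nu'_i$ is at least $1/(p-1)$. Thus $\lambda_i<(p-1)t=1/(M+1)$ on $\Lambda(x)$, contrary to Lemma 1. ∎

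The set $G_M$ itself need not be connected. Take

$$X=\{x\in R^2:|x_1|+|x_2|\le1\},\qquad f(x)=(3x_1,\ -5x_1+x_2,\ -5x_1-x_2).$$

The point (1,0) has the weights (2/3, 1/3, 0) and (2/3, 0, 1/3), and (−1,0) has the weight (1/3, 1/3, 1/3). Both points are therefore 2-proper. From any other point with $x_2\ge0$, a short step along (−1,−8) is feasible and changes f in the proportions (−3,−3,13). The case $x_2\le0$ is symmetric. So $G_M$ consists of exactly two points for $2\le M<13/3$.

## II. THEORY

Fix integers p ≥ 2 and q ≥ 1, and bounds $p-1\le M\le M'$. We write $\tilde H^k$ for reduced Čech cohomology with integer coefficients. The theory relates four statements about problems with p criteria.

**Statement 1.** $M'+1<(p-q)(M+1)$.

**Statement 2.** For every nonempty compact $L\subset R^q$ there is a concave problem in which $G_M=G_{M'}$ and this set is homeomorphic to L.

**Statement 3.** For every nonempty finite union of polytopes $L\subset R^q$ there is a linear problem in which $G_M=G_{M'}$ and this set is homeomorphic to L.

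**Statement 4.** In some concave problem, the restriction map $\tilde H^{q-1}(G_{M'})\to\tilde H^{q-1}(G_M)$ is nonzero.

Statement 4 asks only that one hole of dimension q−1 survive the relaxation from M to M′. For q = 1 it means that $G_M$ meets two components of $G_{M'}$. Statements 2 and 3 ask that an arbitrary shape survive with no change at all.

> **Theorem 2 (Main).** Statements 1, 2, 3 and 4 are equivalent. The same is true with the outcome sets $f[G_M]$ and $f[G_{M'}]$ in place of $G_M$ and $G_{M'}$.

The proof is in Appendix A. We record three consequences.

> **COR 1.** Let M ≥ p−1. In every concave problem, $\tilde H^k(G_M)=0$ for all k ≥ p−2. If p ≥ 3, every nonempty compact subset of $R^{p-2}$ is homeomorphic to $G_M$ for some concave problem.

This is the case M′ = M. For example, three criteria can produce a Cantor set but never a circle. Four can produce any planar continuum but never a 2-sphere.

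> **COR 2.** Let M ≥ p−1 and 0 ≤ k ≤ p−2. The least M′ ≥ M for which $\tilde H^k(G_{M'})\to\tilde H^k(G_M)$ vanishes in all concave problems is $(p-1-k)(M+1)-1$. The value is the same for linear problems.

This is the case q = k+1.

By a *scalarization scheme* for a concave problem we mean a continuous function $F:\Theta\times X\to R$, where Θ is a connected metric space and each $F(\theta,\cdot)$ is quasiconcave. Its *output* is the set of points that maximize some $F(\theta,\cdot)$. Weighted sums and augmented Chebyshev functions give examples. We allow both Θ and F to be designed for the problem at hand.

> **COR 3.** Let p ≥ 3 and $p-1\le M\le M'<M^*$. There is a linear problem for which no scalarization scheme has an output that contains $G_M$ and is contained in $G_{M'}$.

*Proof:* The set of maximizers is nonempty, convex and upper semicontinuous in θ, so the output is connected. Statement 3 with q = 1 gives a problem in which $G_M=G_{M'}$ consists of two points. ∎

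Thus the constant of Theorem 1, attained by weighted sums, cannot be lowered by any such nonlinear scheme.

The problems of Theorem 2 depend on M. One might hope that each individual problem becomes well behaved once M is large enough. This is false.

> **Theorem 3.** There is a concave problem with three criteria in which $G_M$ has uncountably many components for every M ≥ 2.

In a linear problem $G_M$ is a union of faces of X (see Appendix B). By Theorem 1, any two of its points are therefore joined by a path in $G_{M^*}$. Just below that threshold, the existence of a path is hard to decide.

> **Theorem 4.** The input is a linear problem with rational data (X given by inequalities, p arbitrary), a rational M ≥ p−1, and two vertices of X lying in $G_M$. Deciding whether a path in $G_M$ joins the vertices is PSPACE-complete. For each fixed integer κ ≥ 2, it is PSPACE-hard even to distinguish this case from the case in which no path joins them in $G_{M'}$, where $M'+1=(p-p^{1/\kappa})(M+1)$.

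Theorems 3 and 4 are proved in Appendix B.

## III. DISCUSSION

All of these phenomena come from the order of the quantifiers in Lemma 1: each criterion may use its own weight. If no point has more than one weight, then $G_M=W_M$, which has the cohomology of a point.

At a kink of the efficient frontier, on the other hand, r criteria can take turns using the same total weight of about $1/(M+1)$. Where the kink is blunted they must share it, and M+1 jumps by a factor of nearly r. Such a kink can extend along p−r dimensions, and our construction blunts it everywhere except on L. The implication 4 → 1 shows that no other mechanism does better.

### COMPARISON WITH EARLIER WORK

The known topological results concern solution sets with no preset bound. Under suitable convexity and closedness hypotheses the efficient frontier is connected (Naccache [8]) and contractible (Peleg [9]). In the linear case, connectedness underlies the multicriteria simplex method of Yu and Zeleny [14]. More recent work treats strongly convex problems [5] and unbounded convex polynomial problems [6].

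The closest work on $G_M$ known to us is that of Weidner [13] and of Shukla, Dutta, Deb and Kesarwani [11]. Weidner describes $G_M$ through a domination cone that is a union of p convex cones. She shows that this union is nonconvex for p ≥ 3 and compares it with polyhedral cones. Shukla et al. study limits of approximate solutions under a preset bound.

Inclusions like those of Theorem 1 are already implicit in [3], where the two proofs in the working paper give $p(1+(p-1)M)$ in place of $M^*$. We regard Lemma 1 and Theorem 1 as refinements of these known arguments. We know of no earlier version of Theorems 2–4.

Three devices in the proofs are borrowed. The embedding in part B of Appendix A is Minty's [7]. The Mayer–Vietoris induction in part C is familiar from the topological Helly theorem. Writing a squared distance as a difference of convex functions is due to Asplund [1].

### CONCLUSION

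For concave problems and M ≥ p−1, we have found the exact relaxation of the trade-off bound that removes holes of each dimension. Below that threshold, every nonempty compact set in the corresponding Euclidean space can persist unchanged. We have not classified all spaces that occur as $G_M$, and we make no sharpness claim for M < p−1.

## Appendix A

## PROOF OF THE MAIN THEOREM

We use three standard facts about Čech cohomology of compact metric spaces [12, Ch. 6]. A nonempty space is *acyclic* if its reduced cohomology vanishes.

* **(T1)** A continuous surjection with acyclic fibers induces isomorphisms in cohomology (Vietoris–Begle).
* **(T2)** For closed subsets U and V, we have $H^n(U\cup V,V)\cong H^n(U,U\cap V)$, and the relative Mayer–Vietoris sequence is exact.
* **(T3)** A compact subset of $R^d$, d ≥ 1, has $H^n=0$ for n ≥ d.

Throughout, $\varepsilon=1/(M+1)\le1/p$. We write σ(·) for the sum of the components of a vector and **1** for the vector of ones.

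The implications 2 → 4 and 3 → 4 follow by taking L to be the boundary of $[0,1]^q$. Parts A–D prove 4 → 1. Parts E and F prove 1 → 2 and 1 → 3.

**A. Passage to outcomes.** Given a concave problem, let Y be the convex hull of f[X]. For $y\in Y$, let $\Lambda(y)$ be the set of $\lambda\in\Delta$ for which y maximizes the inner product with λ over Y. Then $\Lambda(f(x))=\Lambda(x)$. The set

$$\Gamma=\{(y,\lambda):y\in Y,\ \lambda\in\Lambda(y)\}$$

is compact. Both of its projections have convex fibers, and the projection to Δ is onto.

Put $t=1/(M'+1)\le1/p$. For $I\subseteq[p]=\{1,\dots,p\}$ define

$$\Delta_I=\{\lambda\in\Delta:\lambda_i\ge t\text{ for all }i\in I\},\qquad Z_I=\{y\in Y:\Lambda(y)\cap\Delta_I\ne\emptyset\}.$$

Each $\Delta_I$ is convex and contains the barycenter of Δ. Applying (T1) to both projections of $\Gamma\cap(Y\times\Delta_I)$ shows that the compact set $Z_I$ is acyclic.

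For N > 0, let $P_N$ be the set of $y\in Y$ that have, for each i, a weight with $\lambda_i\ge1/(N+1)$. By averaging, such a y has a strictly positive weight. By concavity some $x\in X$ has $f(x)\ge y$, and the positive weight forces $f(x)=y$ for every such x. So by Lemma 1, f maps $G_N$ onto $P_N$ with the convex fibers $\{x:f(x)\ge y\}$.

By (T1), we may replace $G_M,G_{M'}$ by $P_M,P_{M'}$ in Statement 4. In the same way f maps $W_{M'}$ onto $Z_{[p]}$ with convex fibers, so $W_{M'}$ is acyclic.

**B. Γ embeds in $R^{p-1}$.** Send $(y,\lambda)$ to $\lambda+y-(\sigma(y)/p)\mathbf 1$, which lies in the hyperplane σ = 1. If $(y,\lambda)$ and $(y',\lambda')$ have the same image, then $\lambda-\lambda'=-(y-y')+\tau\mathbf 1$ for some scalar τ. Since $\lambda\cdot(y-y')\ge0\ge\lambda'\cdot(y-y')$,

$$\|\lambda-\lambda'\|^2=-(\lambda-\lambda')\cdot(y-y')\le0.$$

Hence $\lambda=\lambda'$. Then $\tau=\lambda\cdot(y-y')=0$, so $y=y'$. The map is a continuous injection of a compact space, and thus an embedding.

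**C. Imposing one more joint condition.**

> **Lemma 2.** Let $J\subseteq[p]$ with $|J|\ge2$. Let A be a compact set contained in $Z_I$ for every $I\subsetneq J$. Then $H^k(A,A\cap Z_J)=0$ for all $k\ge p-|J|$.

*Proof:* Call a closed subset B′ of a compact metric space B *full* if $H^n(B,B')=0$ for all n. Suppose that $B_1,\dots,B_m$ are closed and that every nonempty proper subfamily has a full intersection. We claim that for all integers k,

$$H^k\Big(B,\bigcap_jB_j\Big)\cong H^{k+m-1}\Big(B,\bigcup_jB_j\Big).\tag{1}$$

This is trivial for m = 1. For m ≥ 2, the induction hypothesis shows that $V=B_2\cup\dots\cup B_m$ is full. Since $B_1$ is also full, the Mayer–Vietoris sequence gives

$$H^n(B,B_1\cap V)\cong H^{n+1}(B,B_1\cup V).$$

Applying the induction hypothesis to the m−1 sets $B_1\cap B_j$, j ≥ 2, proves (1).

Now take

$$B=\{(y,\lambda)\in\Gamma:y\in A\},\qquad B_j=\{(y,\lambda)\in B:\lambda_j\ge t\}\quad(j\in J).$$

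The set B projects onto A with convex fibers. So does $\bigcap_{j\in I}B_j$ for each nonempty $I\subsetneq J$, and by (T1) these intersections are full. The intersection over all of J projects onto $A\cap Z_J$ with convex fibers. By (T1), the five lemma and (1),

$$H^k(A,A\cap Z_J)\cong H^{n}\Big(B,\bigcup_{j\in J}B_j\Big),\qquad n=k+|J|-1.$$

Let K be the set of all $(y,\lambda)\in\Gamma$ with $\lambda\in\bigcup_{j\in J}\Delta_{\{j\}}$. This union is star-shaped about the barycenter, so K is acyclic by (T1). Also $\bigcup_jB_j=B\cap K$. By (T2), the last group is isomorphic to

$$H^n(B\cup K,K)\cong\tilde H^n(B\cup K).$$

Since $B\cup K$ is a compact subset of Γ and n ≥ p−1, this vanishes by part B and (T3). ∎

**D. 4 → 1.** Suppose that Statement 1 fails. Put k = q−1 and $s=\max\{1,p-q\}$. Then $s\le p-1$, $t\le\varepsilon/s$ and $k\ge p-1-s$. Let

$$Q_0=\bigcap_{|I|\le s}Z_I .$$

The one-element sets I show that $Q_0\subseteq P_{M'}$. If $y\in P_M$ and $1\le|I|\le s$, choose for each $i\in I$ a weight of y with $\lambda_i\ge\varepsilon$. The average of these weights lies in $\Delta_I$. Hence $P_M\subseteq Q_0\subseteq P_{M'}$, and it suffices to prove $\tilde H^k(Q_0)=0$.

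List the subsets of [p] with more than s elements as $J_1,\dots,J_h=[p]$, in order of nondecreasing size. Put $Q_l=Q_{l-1}\cap Z_{J_l}$. Then $Q_{l-1}\subseteq Z_I$ for all $I\subsetneq J_l$, and $k\ge p-|J_l|$. Lemma 2 gives $H^k(Q_{l-1},Q_l)=0$. Thus every map

$$\tilde H^k(Q_{l-1})\to\tilde H^k(Q_l)$$

is injective. The last set $Q_h=Z_{[p]}$ is acyclic, so $\tilde H^k(Q_0)=0$ and Statement 4 fails.

**E. The construction.** Assume Statement 1, and put r = p−q. Since M′ ≥ M, we have r ≥ 2. Choose c with

$$\varepsilon/r<c<1/(M'+1),$$

and set

$$\beta=(rc-\varepsilon)/3,\qquad a_0=\varepsilon+\beta,\qquad\delta=\beta^2/(2q).$$

Then $c<\varepsilon$, $0<\beta<1/3$, and

$$a_0+2\beta=rc<r\varepsilon\le1-q\varepsilon.\tag{2}$$

Suppose that $0\in L\subseteq[0,1]^q$, and that the convex functions $\varphi,\psi:R^q\to R$ satisfy:

* (i) $\psi\le\varphi$ on $[0,1]^q$, with equality exactly on L;
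* (ii) all their subgradients at points of $[0,1]^q$ have components in $[-\delta,\delta]$.

On $X=[0,1]^q\times[0,1]^r$, with variables (z,v), define the p concave criteria

$$f_i=\sigma(z)+\beta\big(z_i-\sigma(z)/q\big)+c\,\sigma(v)\qquad(1\le i\le q),$$

$$f_{q+j}=(1-1/a_0)\,\sigma(z)-\max\{\varphi(z),\psi(z)+\sigma(v)\}+c\,\sigma(v)-v_j\qquad(1\le j\le r).$$

> **Lemma 3.** For this problem, $G_M=G_{M'}=L\times\{0\}$, and f is injective on this set.

*Proof:* Write $\lambda=(w,\mu)\in\Delta$ with $w\in R^q$ and $\mu\in R^r$, and put $a=\sigma(\mu)$. Then

$$\lambda\cdot f=\gamma\cdot z-a\max\{\varphi(z),\psi(z)+\sigma(v)\}+\sum_j(c-\mu_j)v_j,\tag{3}$$

where

$$\gamma_i=1-a/a_0+\beta\big(w_i-(1-a)/q\big).$$

*Case 1: some $v_j>0$.* If $\mu_j>c$, lowering $v_j$ strictly increases (3). So every weight of (z,v) has $\mu_j\le c<1/(M'+1)$. By Lemma 1, $(z,v)\notin G_{M'}$.

*Case 2: v = 0 and $z\notin L$.* Suppose that λ is a weight of (z,0). Since $\varphi(z)>\psi(z)$, a small increase in $v_j$ leaves the maximum in (3) unchanged. Optimality therefore requires $\mu_j\ge c$ for all j. Thus $a\ge rc=a_0+2\beta$, and

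$$\gamma_i\le-2\beta/a_0+\beta\le-\beta\quad\text{for all }i.$$

By (ii), $\varphi(z)\ge\varphi(0)-\delta\sigma(z)$. Since $z\ne0$,

$$\lambda\cdot f(z,0)-\lambda\cdot f(0,0)\le(\delta-\beta)\,\sigma(z)<0,$$

a contradiction. So (z,0) has no weight, and it is not in $G_{M'}$.

*Case 3: v = 0 and $z\in L$.* Take a subgradient ξ of ψ at z, and put

$$\bar\xi=\frac{\sigma(\xi)}q,\qquad a=\frac{a_0}{1+a_0\bar\xi},\qquad w_i=\frac{1-a}q+\frac{a(\xi_i-\bar\xi)}\beta .$$

Then $\sigma(w)=1-a$ and $\gamma=a\xi$. Also $|a-a_0|\le2\delta\le\beta$. With (2), this gives $a\ge\varepsilon$ and $1-a\ge q\varepsilon+\beta$. Hence

$$w_i\ge\varepsilon+\beta/q-2\delta/\beta=\varepsilon.$$

Let μ be any nonnegative vector with sum a. Since c < a, every feasible (z′,v′) satisfies

$$\lambda\cdot f(z',v')\le a\big(\xi\cdot z'-\psi(z')\big)+(c-a)\sigma(v')\le a\big(\xi\cdot z-\psi(z)\big)=\lambda\cdot f(z,0).$$

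Concentrating μ on each coordinate in turn gives the weights required by Lemma 1. So $(z,0)\in G_M$.

The three cases show that $L\times\{0\}\subseteq G_M\subseteq G_{M'}\subseteq L\times\{0\}$. Finally, when v = 0 the first q criteria sum to $q\sigma(z)$, and so they determine z. ∎

**F. 1 → 2 and 1 → 3.** Translate L so that the origin is a minimizer of σ on L. Then $\max_iz_i\ge0$ on L. The piecewise linear homeomorphism

$$z\mapsto z+(\max_iz_i-\min_iz_i)\mathbf 1$$

fixes the origin and carries L into the nonnegative orthant. After rescaling we may assume $0\in L\subseteq[0,1]^q$. These operations preserve finite unions of polytopes.

For general L, take

$$\varphi(z)=\theta\|z\|^2,\qquad\psi(z)=\theta\max_{y\in L}\big(2y\cdot z-\|y\|^2\big).$$

Their difference is $\theta\,\mathrm{dist}(z,L)^2$, so (i) holds. Condition (ii) holds for small θ > 0. Lemma 3 now gives Statement 2.

If L is the union of finitely many polytopes $L_\alpha$, let $\rho_\alpha(z)\ge0$ be the largest violation at z of a fixed finite system of linear inequalities defining $L_\alpha$. Take

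$$\varphi=\theta\sum_\alpha\rho_\alpha,\qquad\psi=\theta\max_\alpha\sum_{\alpha'\ne\alpha}\rho_{\alpha'}.$$

These functions are convex and piecewise linear, with difference $\theta\min_\alpha\rho_\alpha$. Again (i) and (ii) hold for small θ > 0.

Replace the maximum in the criteria by a new variable u, subject to

$$\varphi(z)\le u,\qquad\psi(z)+\sigma(v)\le u,\qquad u\le U,$$

with U a large constant. The resulting problem is linear. Every weighted sum has the same optimal value as before, and at an efficient point u takes its least feasible value. By Lemma 1, the new sets $G_M$ and $G_{M'}$ both equal $\{(z,0,\varphi(z)):z\in L\}$. This gives Statement 3.

In both constructions f is injective on $G_M$, so the statements also hold for outcomes. ∎

## Appendix B

## LARGE BOUNDS AND COMPUTATION

### PROOF OF THEOREM 3

Choose a Cantor set $C_0\subset(1/2,1)$, and let $C=\{0\}\cup\bigcup_{n\ge0}2^{-n}C_0$. This set is compact and nowhere dense. For $0<\varepsilon\le1/3$, every point of $C_0$ lands in $[\varepsilon,2\varepsilon]$ after some number of halvings. So $C\cap[\varepsilon,2\varepsilon]$ is uncountable.

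Let f be the identity on the convex hull $X\subset R^3$ of the compact set of points

$$b(\alpha,v)=(-\alpha^2,\ 2\alpha-\alpha^2+v,\ 2\alpha-\alpha^2-v),\qquad0\le\alpha\le1,\quad|v|\le\tfrac12\mathrm{dist}(\alpha,C)^2.$$

For $\lambda\in\Delta$ put $a=\lambda_2+\lambda_3$. Then

$$\lambda\cdot b(\alpha,v)=a^2-(a-\alpha)^2+(\lambda_2-\lambda_3)v.$$

If $a\in C$, this is at most $a^2-\frac12(a-\alpha)^2$, and b(a,0) is the unique maximizer.

Fix M ≥ 2 and put $\varepsilon=1/(M+1)$. For $\alpha\in C\cap[\varepsilon,2\varepsilon]$, the weights $(1-\alpha,\alpha,0)$ and $(1-\alpha,0,\alpha)$ show that $b(\alpha,0)\in G_M$. Take two such values $\alpha'<\alpha''$, and choose $a_*\in(\alpha',\alpha'')\setminus C$.

We claim that no $x\in G_M$ has a weight with $a=a_*$. Suppose that x has one. Write x as a convex combination, with positive coefficients, of points $b(\alpha,v)$. Every weight of x is a weight of each of them. If one of them has v = 0, it must be $b(a_*,0)$, which is the midpoint of two such points with $v\ne0$. In either case, $\Lambda(x)\subseteq\Lambda(b(\alpha,v))$ for some α and some $v\neq0$. By symmetry, assume v > 0.

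Comparison with $b(\alpha,-v)$ shows that $\lambda_2\ge\lambda_3$ on $\Lambda(x)$. The uniqueness noted above shows that $a\notin C$ on $\Lambda(x)$. Since $\Lambda(x)$ is convex and contains a weight with $a=a_*$, all its elements have $a<\alpha''\le2\varepsilon$. Hence $\lambda_3<\varepsilon$ on $\Lambda(x)$, contrary to Lemma 1. This proves the claim.

Now consider the points of $G_M$ having a weight with $a\le a_*$, and those having a weight with $a\ge a_*$. These two closed sets cover $G_M$. They are disjoint by the claim and the convexity of the weight sets. The first contains $b(\alpha',0)$ and the second contains $b(\alpha'',0)$. Thus the uncountably many points $b(\alpha,0)$, $\alpha\in C\cap[\varepsilon,2\varepsilon]$, lie in distinct components. ∎

### PROOF OF THEOREM 4

*Membership.* In a linear problem, every weight of x is a weight of all points of the smallest face containing x. By Lemma 1, $G_M$ is a union of faces. Two vertices therefore lie in one path component exactly when they are joined by a sequence of vertices whose consecutive midpoints lie in $G_M$.

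Vertices have polynomial encoding length. The condition $\lambda\in\Lambda(x)$ says that the gradient of $\lambda\cdot f$ lies in the cone of active outer normals at x, so membership in $G_M$ can be tested by p linear programs. The sequence can thus be guessed one vertex at a time in polynomial space. Nondeterministic polynomial space equals PSPACE [10].

*Hardness.* Gopalan, Kolaitis, Maneva and Papadimitriou [4] proved the following problem PSPACE-complete. Given a 3-CNF formula and two satisfying assignments, decide whether one can be changed into the other by flipping one variable at a time while keeping the formula satisfied.

Take such an instance, with q variables and m ≥ 1 clauses, none of them tautological. By negating variables, assume that the first assignment is 0. Regard each literal ℓ as the function $z_i$ or $1-z_i$, and put

$$L=\{z\in[0,1]^q:\text{every clause contains a literal with }\ell(z)=1\}.$$

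This is a union of faces of the cube, and its vertices are the satisfying assignments. It contains the edge between any two adjacent satisfying assignments, because no clause contains both a variable and its negation. So two assignments are connected by flips exactly when they lie in one path component of L.

Put

$$p=(q+1)^\kappa,\quad r=p-q,\quad M=p-1,\quad M'+1=(r-1)p,\quad c=\frac1{(r-\frac12)p}.$$

Then $M'+1=(p-p^{1/\kappa})(M+1)$, and c is admissible in part E of Appendix A. Conditions (i) and (ii) there hold for

$$\varphi=0,\qquad\psi(z)=\frac\delta m\sum_{D}\max_{\ell\in D}\big(\ell(z)-1\big),$$

where D ranges over the clauses.

Replace the maximum in the criteria by a variable $u\in[0,r]$. Add variables $y_D\in[-1,0]$ and the constraints

$$y_D\ge\ell(z)-1\quad(\ell\in D),\qquad u\ge\frac\delta m\sum_Dy_D+\sigma(v).$$

This is a rational linear problem of polynomial size. Given (z,v), the least feasible u is the maximum it replaced. For $z\in L$, all $y_D$ are forced to be zero. As in part F, Lemmas 1 and 3 give

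$$G_M=G_{M'}=\{(z,v,u,y):z\in L,\ v=0,\ u=0,\ y=0\}.$$

The two assignments give vertices of the box bounding the variables, and hence vertices of the feasible polytope. If the assignments are connected by flips, these vertices are joined in $G_M$. Otherwise they are not joined even in $G_{M'}$. ∎
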